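# Mind change complexity of causal discovery with latent variables: universality and hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the identification of a causal model from observed dependencies when the independencies of a given graph are known in advance. For directed acyclic graphs, the optimal mind change bound is a difference of two edge counts. We show that this structure disappears for maximal ancestral graphs (MAGs), which allow latent common causes; selection variables are excluded throughout. *Every finite partial order with a least and a greatest element is an interval of the inclusion order of MAG models.* The satisfying assignments of any CNF formula whose clauses each contain a positive and a negative literal form such an interval, and its endpoints can be constructed in polynomial time.

It follows that, given a hypothesis and a background MAG on $n$ variables, it is NP-hard to tell whether one further mind change suffices or $n^2/5$ are needed. For graphs of bounded degree, it is coNP-complete to decide whether one model covers another, and NP-complete to decide whether edge additions and equivalence-preserving mark changes lead from one to the other. A learner that prefers fewer edges can make arbitrarily many mind changes where one suffices. Without background knowledge, counting edges remains optimal.

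*Keywords:* Inductive inference; Mind change complexity; Accumulation order; Ancestral graphs; Meek's conjecture

## 1. Introduction

A learner that infers a causal graph from a growing list of dependencies must be prepared to retract its conjectures. Luo and Schulte [8] showed that the number of retractions that can be forced is a topological invariant, the *accumulation order*. They also showed that a learner that minimizes retractions after every data sequence must prefer hypotheses of maximal accumulation order. They asked what the optimal learners for causal graphs are.

For directed acyclic graphs (DAGs), Schulte, Luo and Greiner [13] gave the answer: prefer the graph with the fewest edges. This answer survives when the learner knows in advance that the independencies of a DAG $H$ hold. The reason is Chickering's proof [3] of Meek's conjecture [9]. If the model of a DAG $G$ is included in that of $H$, then $G$ can be turned into $H$ by adding single edges and by reversing edges without changing the model. All maximal chains of models from $G$ to $H$ therefore have the same length, which is the difference of the edge counts.

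When common causes may be unobserved, DAGs give way to maximal ancestral graphs [11]. Zhang and Spirtes [17] proved that equivalent MAGs are connected by single changes of edge marks, and raised the problem of extending this to inclusion. Hu and Evans [6] assume such an extension and observe that several score-based algorithms rely on it implicitly. Bernstein et al. [2] make a related conjecture about greedy search. For chain graphs, an extension was proved by Peña [10].

This paper has two aims: (1) to determine which orders occur as intervals of MAG models, and (2) to draw the consequences for mind change efficient learning. Our MAGs have directed and bidirected edges only.

For (1), we prove that all finite orders with a least and a greatest element occur. Moreover, the MAGs between two given ones can be made to correspond exactly to the solutions of a system of Boolean rules (Theorems 4.1 and 4.2). The MAG version of Meek's conjecture, with mark changes that preserve equivalence, fails as a special case. More importantly, it has no weaker order-theoretic substitute: a property that holds for all intervals of MAG models holds for all finite bounded orders.

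For (2), we show that accumulation order relative to a background MAG is NP-hard to approximate within $cn^2$ for some $c>0$, although it never exceeds $\binom n2$ (Theorem 5.3). Deciding whether the conclusion of Meek's conjecture holds for a given pair is NP-complete (Theorem 5.1). Even choosing the mind change optimal one of two given hypotheses is NP-hard (Theorem 6.2).

The closest earlier results of this kind concern different questions. The hardness result of [13] is about *finding* a sparsest consistent DAG; evaluating a given DAG is trivial. The hardness result of [4] is about orientations within one equivalence class of MAGs. Taeb, Guo and Henckel [15] show that an inclusion order on partially directed acyclic graphs is not graded. Our construction uses the discriminating paths of Spirtes and Richardson [14] to transmit constraints between distant edges.

Section 2 fixes notation and lists the published facts that we use. Section 3 treats the cases in which edge counts give the right answer. Section 4 proves universality, Section 5 derives the complexity results, and Section 6 returns to optimal learners.

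## 2. Preliminaries: identifying ancestral graphs

### 2.1. Mind changes

We work in Gold's paradigm [5], and need only finite language collections $\mathcal L$. A learner reads an enumeration of an unknown $L\in\mathcal L$. After each finite sequence $\sigma$ it outputs a language or the symbol ?, and it must converge to $L$. It **changes its mind** when it abandons an output other than ?. We write $\mathcal L|\sigma$ for the languages that contain all the data in $\sigma$.

In a finite collection, the **accumulation order** $\mathrm{acc}(L)$ is the largest $k$ for which there is a chain $L\subsetneq L_1\subsetneq\dots\subsetneq L_k$ in $\mathcal L$ [8, Proposition 6.1]. The optimal bound on the mind changes after $\sigma$ is the maximum of $\mathrm{acc}$ on $\mathcal L|\sigma$ [8, Theorem 3.1]. A language **uniquely tops** $\sigma$ if it alone attains this maximum.

A learner is **strongly mind change optimal** (SMC-optimal) if it meets the optimal bound after every $\sigma$. A learner that identifies $\mathcal L$ is SMC-optimal iff each of its outputs other than ? uniquely tops the data [8, Proposition 4.1].

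### 2.2. Standard concepts for ancestral graphs

Our graphs have edges $x\to y$ and $x\leftrightarrow y$, with at most one edge per pair of vertices. Each end of an edge carries a **mark**, which is a tail or an arrowhead. We write $|K|$ for the number of edges of $K$. The set $\mathrm{An}_K(U)$ consists of $U$ and all vertices with a directed path to $U$. We call $U$ **closed** if $\mathrm{An}_K(U)=U$, and we put
$$S_K(x,y)=\mathrm{An}_K(\{x,y\})\setminus\{x,y\}.$$
A graph is **ancestral** if it has no directed cycle and no bidirected edge joins a vertex to one of its ancestors.

An inner vertex of a path is a **collider** if both its edges on the path have arrowheads at it. A path **connects** its endpoints given $C$ if its noncolliders lie outside $C$ and its colliders lie in $\mathrm{An}(C)$. A set $C$ containing neither $x$ nor $y$ **separates** them if no path connects them given $C$. This is m-separation.

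A **MAG** is an ancestral graph in which any two nonadjacent vertices are separated by some set. A path from $x$ to $y$ is **inducing** if all its inner vertices are colliders in $\mathrm{An}(\{x,y\})$. A path $\langle x,q_1,\dots,q_k,w,y\rangle$ is **discriminating for** $w$ if $x,y$ are nonadjacent and every $q_i$ is a collider and a parent of $y$. We allow $k=0$, so that unshielded triples are included.

A **dependency** of $K$ is a triple $(A,B,C)$ of disjoint sets such that some vertex of $A$ is connected to some vertex of $B$ given $C$. Let $D(K)$ be the set of dependencies of $K$. For MAGs on the same vertices, we write $K\le K'$ if $D(K)\subseteq D(K')$. They are **equivalent** if $D(K)=D(K')$. A **model** is an equivalence class of MAGs. The **interval** $[G,H]$ is the ordered set of models of the MAGs $K$ with $G\le K\le H$.

We use the following published facts.

**(F1)** A path that connects $x$ and $y$ given $C$ lies inside $\mathrm{An}(\{x,y\}\cup C)$ [11]. Such a path exists iff there is a walk from $x$ to $y$ with all its colliders in $C$ and all its noncolliders outside $C$ [7].

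**(F2)** For nonadjacent vertices $x,y$ of an ancestral graph $K$, the following are equivalent: some set separates them; $S_K(x,y)$ separates them; no inducing path joins them [11, Theorem 4.2].

**(F3)** Separation is a compositional graphoid, and for compositional graphoids the pairwise Markov property of a MAG implies the global one [12]. Hence MAGs satisfy $K\le K'$ iff, for all $x,y$ nonadjacent in $K'$, the set $S_{K'}(x,y)$ separates $x,y$ in $K$.

**(F4)** Suppose a path from $x$ to $y$ in a MAG is discriminating for $w$. If $w$ is a collider on it, then $w$ lies in no separator of $x,y$. Otherwise $w$ lies in every separator. Two MAGs with the same adjacencies are equivalent iff they agree on the collider status of $w$ on every path that is discriminating for $w$ in both [14,1].

**(F5)** Any two equivalent MAGs are joined by a sequence of equivalent MAGs in which consecutive graphs differ in one mark [17, Theorem 3].

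Separation can be tested by graph search. By (F2) and (F3), we can therefore test in polynomial time whether a graph is a MAG and whether $K\le K'$.

### 2.3. The learning problem

**Definition 2.1.** For a MAG $H$, let $\mathcal L_H=\{D(K):K\text{ is a MAG and }K\le H\}$. For $G\le H$, let $\mathrm{acc}_H(G)$ be the accumulation order of $D(G)$ in $\mathcal L_H$.

A learner for $\mathcal L_H$ knows the independencies of the **background graph** $H$ and observes dependencies. A complete $H$ expresses no background knowledge. The number $\mathrm{acc}_H(G)$ is the length of a longest chain in $[G,H]$. It is also the optimal mind change bound once exactly the dependencies of $G$ have been observed.

**Definition 2.2.** A **Meek sequence** is a sequence of MAGs in which each graph arises from its predecessor by adding one edge, or by changing one mark without changing the model.

Adding an edge preserves connecting paths, so a Meek sequence from $G$ to $H$ stays in $[G,H]$. By *Meek's conjecture for MAGs* we mean the assertion that such a sequence exists whenever $G\le H$.

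## 3. When edge counts determine accumulation order

The first lemma is known [2,6]. We include its short proof.

**Lemma 3.1.** *If $K\le K'$, then vertices adjacent in $K$ are adjacent in $K'$. If also $|K|=|K'|$, then $K$ and $K'$ are equivalent.*

**Proof.** A pair that is nonadjacent in $K'$ has a separator in $K'$. The same set separates it in $K$, so the pair is nonadjacent in $K$. If the adjacencies agree, every nonadjacent pair has a common separator, and (F4) gives equivalence. □

**Lemma 3.2.** *Let the MAG $K$ be a subgraph of a MAG $K'$ with the same vertices and the same ancestor relation. Then the missing edges can be added one at a time so that every intermediate graph is a MAG.*

**Proof.** Add the edges $xy$ in order of nonincreasing $|\mathrm{An}(\{x,y\})|$. Each intermediate graph $L$ is ancestral and has the same ancestor relation.

Suppose an inducing path $\pi$ of $L$ joins nonadjacent vertices $x,y$. Since $K'$ is a MAG, $xy$ is an edge still to be added. Since $K$ is a MAG, $\pi$ contains an edge $x'y'$ that has already been added. Now $\mathrm{An}(\{x',y'\})\subseteq\mathrm{An}(\{x,y\})$, and the order of addition forces equality.

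The neighbor of $y$ on $\pi$ is a collider, so it is not an ancestor of $y$. It is therefore an ancestor of $x$, and hence $x$ is not an ancestor of $y$. Symmetrically, $y$ is not an ancestor of $x$. So $x$ and $y$ are exactly the vertices of $\mathrm{An}(\{x,y\})$ with no proper descendant in that set. This gives $\{x',y'\}=\{x,y\}$, a contradiction. By (F2), $L$ is a MAG. □

**Proposition 3.1.** *For MAGs $G\le H$ we have $\mathrm{acc}_H(G)\le|H|-|G|$. Equality holds if there is a Meek sequence from $G$ to $H$, and in particular if $H$ is complete.*

**Proof.** The inequality follows from Lemma 3.1. In a Meek sequence, each edge addition is a strict step.

Now let $H$ be complete. Join each nonadjacent pair of $G$ by a directed edge if one vertex is an ancestor of the other, and by a bidirected edge otherwise. The result is a complete MAG with the ancestor relation of $G$, and it is equivalent to $H$. Apply Lemma 3.2 and (F5). □

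Let $\Psi_{\mathrm{EDGE}}$ be the learner that outputs the consistent model with the fewest edges if it is unique, and outputs ? otherwise. By Proposition 3.1, $\Psi_{\mathrm{EDGE}}$ is SMC-optimal for MAGs when there is no background knowledge.

## 4. A universality theorem for intervals

### 4.1. Rule systems

**Definition 4.1.** A **rule system** has a finite nonempty set $E$ of **switches**, partitioned into **groups** of size one or two. A switch that is alone in its group is **plain**. The members $e,e^*$ of a group of size two are **mates**. Each rule has one of the forms
$$e_1\wedge\dots\wedge e_r\Rightarrow e,\qquad\qquad e_1\wedge\dots\wedge e_r\Rightarrow e\vee e^*.$$
Here $r\ge1$, the switches $e_2,\dots,e_r$ are plain, and $e_1,\dots,e_r,e$ belong to distinct groups. A **solution** is a set $X\subseteq E$ whose characteristic function satisfies all the rules.

The sets $\emptyset$ and $E$ are always solutions.

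**Theorem 4.1.** *For every rule system there are MAGs $K_X$, one for each solution $X$, on a common vertex set of size linear in the size of the system. Each $K_X$ is computable in polynomial time from the system and $X$. With $G=K_\emptyset$ and $H=K_E$, the following hold.*

1. *The switches can be identified with disjoint pairs of vertices, nonadjacent in $G$, so that the adjacent pairs of $K_X$ are those of $G$ together with $X$.*
2. *The map $X\mapsto K_X$ is an isomorphism from the solutions, ordered by inclusion, onto $[G,H]$.*
3. *There is a Meek sequence from $G$ to $H$ iff $E$ has an ordering all of whose initial segments are solutions.*
4. *The maximum degree of $H$ is bounded in terms of the length of the rules and the number of rules in which a group occurs.*

The proof occupies Sections 4.2–4.4.

### 4.2. The graphs

We define a graph $K(X,Y)$ for all $X\subseteq Y\subseteq E$, and put $K_X=K(X,X)$. The set $Y$ says which switches are present as edges. The set $X$ determines the marks.

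**Modules.** Each switch $e$ has two **ends** $p(e),f(e)$ and a **guard** $g(e)$. We identify $e$ with the pair of its ends. Each group has its own set of vertices, called its **module**.

- The module of a plain switch has three vertices $p(e),g(e),f(e)$. The guard is adjacent to both ends.
- The module of mates $e,e^*$ has four vertices $p(e),g(e),g(e^*),p(e^*)$, which form a cycle in this order. We set $f(e)=g(e^*)$ and $f(e^*)=g(e)$, so the two switches are the diagonals of the cycle.

For each $e\in Y$ we add the edge $p(e)\leftrightarrow f(e)$. Each $e\notin X$ makes one edge of its module directed. This edge is $g(e)\to f(e)$ if $e$ has a mate that belongs to $X$, and it is $g(e)\to p(e)$ otherwise. All remaining edges of the modules are bidirected.

**Example.** Write $p,g,g^*,p^*$ for the vertices of the module of two mates. In $K_X$ it contains $p\leftrightarrow p^*$ and the following edges.

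| $X\cap\{e,e^*\}$ | Rest of the cycle | Diagonals |
|---|---|---|
| $\emptyset$ | $p\leftarrow g\leftrightarrow g^*\to p^*$ | none |
| $\{e\}$ | $p\leftrightarrow g\leftarrow g^*\leftrightarrow p^*$ | $p\leftrightarrow g^*$ |
| $\{e^*\}$ | $p\leftrightarrow g\to g^*\leftrightarrow p^*$ | $p^*\leftrightarrow g$ |
| $\{e,e^*\}$ | $p\leftrightarrow g\leftrightarrow g^*\leftrightarrow p^*$ | both |

**Tests.** Each rule gives one or two **tests**. A test $\tau$ consists of the premises $e_1,\dots,e_r$ of its rule, a vertex $b_\tau$, and a set $T_\tau$.

- A rule with conclusion $e$ gives one test, with $b_\tau=g(e)$ and $T_\tau=\{p(e),f(e)\}$.
- A rule with conclusion $e\vee e^*$ gives two tests. Their pairs $(b_\tau,T_\tau)$ are $(g(e),\{p(e)\})$ and $(g(e^*),\{p(e^*)\})$.

The purpose of a test is to prevent $b_\tau$ from being an ancestor of $T_\tau$ when all its premises are present. The module containing $b_\tau$ is the **target** of $\tau$. We say that $\tau$ is **armed in** $X$ if there is a directed edge from $b_\tau$ to a vertex of $T_\tau$. The definition of the marks gives
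$$\tau\text{ is armed in }X\iff X\text{ contains no switch of the conclusion of its rule.}\tag{1}$$

**Connectors.** Each test has its own new vertices $z_1,\dots,z_r$, called connectors. We add $p(e_i)\leftrightarrow z_i$ for $i\le r$, and $z_i\leftrightarrow f(e_{i+1})$ for $i<r$. We join $z_r$ by bidirected edges to all vertices of the target. Put
$$a_\tau=f(e_1),\qquad C_\tau=\Big(T_\tau\cup\bigcup_{i=1}^r\{f(e_i),g(e_i),p(e_i),z_i\}\Big)\setminus\{a_\tau\}.$$
Note that $b_\tau\notin C_\tau$. The modules and connectors together form the **base**.

**Probes.** Each test has one further vertex $t_\tau$, its **probe**. To specify its neighbors, we give every vertex a **support**:

- the support of a module vertex is its module;
- the support of a connector is the connector alone;
- the support of $t_\tau$ consists of the modules of its premises, its target, and its connectors.

Two vertices are **near** if their supports meet or are joined by an edge of the base. This does not depend on $X$ or $Y$.

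The probe $t_\tau$ is adjacent to every other vertex near it, *except* $a_\tau$. Its parents are the vertices of $C_\tau$, together with $b_\tau$ if $\tau$ is armed in $X$. Its other edges are bidirected.

This completes the construction. The following properties are immediate from it.

**(P1)** Each vertex is an end of at most one switch. Every directed edge of the base goes from some $g(e)$ to an end of $e$. The base has no directed path of length two. Probes have no children.

**(P2)** No edge joins two different modules or two connectors. A connector adjacent to a guard is adjacent to the whole module of that guard. This uses the condition that $e_2,\dots,e_r$ are plain.

**(P3)** Supports are closed, and so is each set $\{p(e),g(e),f(e)\}$.

**(P4)** The set $\mathrm{An}(\{a_\tau,t_\tau\})$ is $C_\tau\cup\{a_\tau,b_\tau,t_\tau\}$ if $\tau$ is armed, and $C_\tau\cup\{a_\tau,t_\tau\}$ otherwise.

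By (P1) and (P4), every $K(X,Y)$ is ancestral.

### 4.3. From solutions to models

Call $(X,Y)$ **admissible** if no test that is armed in $X$ has all its premises in $Y$. By (1), the pair $(X,X)$ is admissible iff $X$ is a solution.

**Lemma 4.1.** *If $(X,Y)$ is admissible, then $K(X,Y)$ is a MAG, and $K(X,Y)\le K_Z$ for every solution $Z\supseteq Y$.*

**Proof.** Let $K=K(X,Y)$. We prove the following claim for every set $Z\supseteq X$:

> If $x,y$ are nonadjacent in $K$ and $\{x,y\}$ is not a switch in $Z$, then $S=S_{K_Z}(x,y)$ separates $x,y$ in $K$.

With $Z=X$, the claim shows that $K$ is a MAG. In particular, $K_Z$ is a MAG for every solution $Z$. With a solution $Z\supseteq Y$, the claim and (F3) then give $K\le K_Z$.

By (F1), we need only consider paths inside $W=\mathrm{An}_K(\{x,y\}\cup S)$. There are four cases.

*Case 1: $x$ and $y$ are not near.* Let $U_x$ consist of $x$ and its support, and define $U_y$ likewise. These sets are disjoint, and they are closed in both $K$ and $K_Z$. So $W\subseteq U_x\cup U_y$. No base edge joins the two sets. No edge at a probe joins them either, since a vertex near a member of the support of $y$ is near $y$, and symmetrically. Hence $W$ contains no path from $x$ to $y$.

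*Case 2: $x,y$ lie in one module.* Then they are the ends of a switch $e\notin Z$, so $e\notin X$ as well. We have $S=\{g(e)\}$ and $W=\{x,g(e),y\}$. The only path in $W$ has the noncollider $g(e)\in S$.

*Case 3: $x$ is a connector and $y$ lies in a module.* By (P1), every vertex of $W\setminus\{x,y\}$ is a guard in the module of $y$. Since $x$ is not adjacent to $y$, (P2) shows that $x$ has no neighbor in $W$.

*Case 4: $\{x,y\}=\{a_\tau,t_\tau\}$.* We drop the subscript $\tau$. By (1), a test that is armed in $Z$ is armed in $X$.

If $\tau$ is not armed in $X$, then (P4) gives $S=C$ and $W=C\cup\{a,t\}$. Every neighbor of $t$ in $W$ is a parent of $t$ and lies in $S$, so every path is blocked.

If $\tau$ is armed in $X$, then $C\subseteq S\subseteq C\cup\{b\}$ and $W=C\cup\{a,b,t\}$. A connecting path must end with $b\to t$, because the other neighbors of $t$ in $W$ are parents that lie in $S$. By admissibility, some premise $e_i$ is not in $Y$.

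The graph induced on $W\setminus\{t\}$ consists of the triples $\{f(e_j),g(e_j),p(e_j)\}$ and the set $T\cup\{b\}$, joined in series by the connectors. Since the edge $e_i$ is absent, every path from $a$ to $b$ in this graph contains $\langle f(e_i),g(e_i),p(e_i)\rangle$. Since $e_i\notin X$, the vertex $g(e_i)\in S$ is a noncollider on it. So the path is blocked. □

### 4.4. From models to solutions

Lemma 4.1 gives $G\le H$. Let $V$ be the vertex set of these graphs. We state the next lemma for MAGs that may have additional vertices, because Section 5 needs this form.

**Lemma 4.2.** *Let $K$ be a MAG whose vertex set includes $V$. Assume:*

*(a) vertices adjacent in $G$ are adjacent in $K$;*

*(b) base vertices nonadjacent in $H$ are separated in $K$ by the empty set;*

*(c) for each test $\tau$, some set that includes $C_\tau$ and omits $b_\tau$ separates $a_\tau,t_\tau$ in $K$;*

*(d) every set that separates the ends of a switch $e$ in $K$ contains $g(e)$.*

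*Then the set $X$ of switches whose ends are adjacent in $K$ is a solution. Moreover, (a)–(d) hold whenever $G\le K\le H$.*

**Proof.** Let $\tau$ be a test whose premises all lie in $X$. By (a), $K$ contains the path
$$\langle\, a_\tau=f(e_1),\ p(e_1),\ z_1,\ f(e_2),\ p(e_2),\ z_2,\ \dots,\ p(e_r),\ z_r,\ b_\tau,\ t_\tau\,\rangle .$$
On the part from $a_\tau$ to $b_\tau$, any two vertices at distance two are nonadjacent in $H$. By (b), every vertex strictly between $a_\tau$ and $b_\tau$ is therefore a collider in $K$. All these vertices lie in $C_\tau$.

The separator in (c) must then block the path at $b_\tau$. Since it omits $b_\tau$, this vertex is a collider and is not an ancestor of the separator. In particular,
$$b_\tau\notin\mathrm{An}_K(T_\tau).\tag{2}$$
On the other hand, (F2) and (d) give
$$e\notin X\ \Longrightarrow\ g(e)\in\mathrm{An}_K(\{p(e),f(e)\}).\tag{3}$$

Now take a rule whose premises lie in $X$. If its conclusion is $e$, then (2) and (3) give $e\in X$. Suppose its conclusion is $e\vee e^*$ and neither switch lies in $X$. Applying (2) and (3) to its two tests shows that $g(e)$ is an ancestor of $f(e)=g(e^*)$, and that $g(e^*)$ is an ancestor of $f(e^*)=g(e)$. This is a directed cycle, which is impossible. So $X$ is a solution.

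Finally, let $G\le K\le H$. Condition (a) follows from Lemma 3.1. The base of $H$ is closed and has only bidirected edges, which gives (b). Condition (c) holds because $S_H(a_\tau,t_\tau)=C_\tau$. Condition (d) holds because $g(e)$ is a noncollider on $\langle p(e),g(e),f(e)\rangle$ in $G$. □

It remains to show that a model in the interval is determined by its adjacencies.

**Lemma 4.3.** *If $G\le K\le H$ and $X$ is the set of switches present in $K$, then $K$ is equivalent to $K_X$.*

**Proof.** By Lemmas 4.1 and 4.2, $K_X$ is a MAG with $G\le K_X\le H$. By Lemma 3.1 it has the same adjacencies as $K$. Let $\langle x,q_1,\dots,q_k,w,y\rangle$ be discriminating for $w$ in both graphs. By (F4), it suffices to find a separator of $x,y$ in each graph such that $w$ lies in both separators or in neither.

If $x,y$ are nonadjacent in $H$, a separator in $H$ serves for both graphs. Otherwise $\{x,y\}$ is a switch $e\notin X$. We claim that $w$ is adjacent to both $x$ and $y$.

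This is clear if $k=0$. Let $k\ge1$. By (P1), the only possible parent of $y$ in $K_X$ is $g(e)$. So $k=1$ and $q_1=g(e)$, and in $K_X$ the edge between $w$ and $g(e)$ has an arrowhead at $g(e)$. There are three possibilities for $w$.

- It is a module vertex. Then it is the fourth vertex of a four-vertex module, which is adjacent to both ends of $e$.
- It is a connector. Then it is adjacent to the whole module, by (P2).
- It is a probe $t_\tau$. Then it is near $x$, and hence adjacent to $x$ unless $x=a_\tau$. In that event $e$ is the first premise of $\tau$. So $g(e)\in C_\tau$ and $g(e)\to t_\tau$, contrary to the arrowhead at $g(e)$.

This proves the claim. Switches are disjoint, so neither $\{x,w\}$ nor $\{w,y\}$ is a switch. Thus $\langle x,w,y\rangle$ is an unshielded triple in $G$. By (F4), $w$ lies either in all separators of $x,y$ in $G$ or in none. Every separator in $K$ or in $K_X$ is a separator in $G$, which finishes the proof. □

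**Proof of Theorem 4.1.** The bounds on size and time, and Clause 1, follow from the construction. For solutions $X,Y$, Lemmas 4.1 and 3.1 show that $K_X\le K_Y$ iff $X\subseteq Y$. Lemmas 4.2 and 4.3 show that every model in $[G,H]$ is obtained. This proves Clause 2.

For Clause 3, a Meek sequence stays in $[G,H]$ and adds the switches one at a time. By Lemma 4.2, it yields the required ordering.

Conversely, let $X$ and $Y=X\cup\{e\}$ be solutions, with $e\notin X$. We claim that
$$(X,Y)\text{ is admissible.}\tag{4}$$
Suppose that a test is armed in $X$ and has all its premises in $Y$. Since $X$ is a solution, $e$ is one of these premises. So $e$ does not occur in the conclusion, and by (1) the test is armed in $Y$. This contradicts the assumption that $Y$ is a solution.

By (4) and Lemma 4.1, $K(X,Y)$ is a MAG with $K(X,Y)\le K_Y$. It arises from $K_X$ by adding one edge, and it is equivalent to $K_Y$ by Lemma 3.1. So (F5) gives a Meek sequence from $K_X$ to $K_Y$. Concatenating these sequences proves Clause 3.

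Under the bounds of Clause 4, the base has bounded degree, supports have bounded size, and each base vertex lies in boundedly many supports. Each vertex is therefore near boundedly many others. □

**Example.** Take two plain switches with the rules $e\Rightarrow e'$ and $e'\Rightarrow e$. The graphs $G$ and $H$ have ten vertices and differ in two adjacencies, but no model lies strictly between them. So no Meek sequence joins them.

### 4.5. Arbitrary orders

We identify a truth assignment with the set of its true variables.

**Theorem 4.2 (Universality).**

1. *Let $\varphi$ be a CNF formula in which every clause has both a positive and a negative literal. In polynomial time one can construct MAGs $G\le H$ such that $[G,H]$ is isomorphic to the set of satisfying assignments of $\varphi$, ordered by inclusion.*
2. *Every finite partial order $P$ with a least and a greatest element is isomorphic to an interval of MAG models on $|P|^{O(1)}$ vertices.*

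**Proof.** For Clause 1, make each variable a plain switch. Given plain switches $y,y'$, introduce new mates $e,e^*$ and a new plain switch $w$, with the rules
$$y\Rightarrow e,\quad e\Rightarrow y,\quad y'\Rightarrow e^*,\quad e^*\Rightarrow y',\quad y\Rightarrow w,\quad y'\Rightarrow w,\quad w\Rightarrow e\vee e^*.$$
These rules hold exactly when $e=y$, $e^*=y'$ and $w=y\vee y'$.

Discard tautological clauses. Write each remaining clause as $\bigwedge A\Rightarrow\bigvee B$, where $A$ and $B$ are disjoint nonempty sets of variables. Iterating the construction above gives a plain switch $w_B$ with value $\bigvee B$. If $B$ is a singleton, take its element. Add the rule $\bigwedge A\Rightarrow w_B$.

Every auxiliary switch is a monotone function of the variables. So restriction to the variables is an order isomorphism from the solutions onto the satisfying assignments. Apply Theorem 4.1.

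For Clause 2 we may assume $|P|\ge2$. Let $0$ be the least element, and use $P\setminus\{0\}$ as the set of variables. Take the clauses $x\Rightarrow y$ for $0<y<x$, and
$$x\wedge y\Rightarrow\bigvee\{z:z\ge x,\ z\ge y\}\qquad\text{for incomparable }x,y.$$
A nonempty satisfying assignment is downward closed and has a single maximal element. So the satisfying assignments are exactly the sets $\{y:0<y\le x\}$ for $x\in P$. They are ordered like $P$. □

In the topology of [8], the open sets of a finite language collection are its upward closed sets. If $\sigma$ lists $D(G)$, then $\mathcal L_H|\sigma$ is ordered like $[G,H]$. This gives the following.

**Corollary 4.1.** *Every finite language collection with a least and a greatest member is homeomorphic to $\mathcal L_H|\sigma$ for some MAG $H$ and some data sequence $\sigma$.*

## 5. The computational complexity of accumulation order

We reduce from satisfiability for formulas in which each clause has three literals on distinct variables, and each variable occurs in at least one and at most four clauses. This problem is NP-complete [16]. Fix such a formula $\varphi$, with variables $1,\dots,k$ and clauses $1,\dots,l$.

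### 5.1. Meek sequences and covers

**Theorem 5.1.** *Given MAGs $G\le H$, it is NP-complete to decide whether there is a Meek sequence from $G$ to $H$. This holds even when the maximum degree is bounded by a suitable constant.*

**Proof.** For membership in NP, guess the graphs just before and after each of the at most $\binom n2$ edge additions, where $n$ is the number of vertices. Check that they are MAGs and that the required equivalences hold. By (F5) this suffices.

For hardness, define a rule system $R_\varphi$. Each variable $i$ has mates $x_i,x_{\neg i}$ and plain switches $y_i,y_{\neg i},s_i$. Each clause $j$ has a plain switch $o_j$. The rules are:

- $x_\ell\Rightarrow y_\ell$ for each literal $\ell$;
- $s_i\Rightarrow x_i\vee x_{\neg i}$ for each variable $i$;
- $y_{\neg\ell_1}\wedge y_{\neg\ell_2}\wedge y_{\neg\ell_3}\Rightarrow o_j$, where $\ell_1\vee\ell_2\vee\ell_3$ is clause $j$;
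- the links of the chain $o_1\Rightarrow\dots\Rightarrow o_l\Rightarrow s_1\Rightarrow\dots\Rightarrow s_k$.

Each group occurs in boundedly many rules, so Theorem 4.1 gives graphs of bounded degree.

Suppose $\varphi$ is unsatisfiable, and let $X$ be a solution containing $s_1$. For each $i$, the set $X$ contains $y_i$ or $y_{\neg i}$. Choosing one such literal for each $i$ gives an assignment, which falsifies some clause $j$. Then $o_j\in X$, and hence $o_l\in X$. Since also $o_l\Rightarrow s_1$, no solution contains exactly one of $s_1$ and $o_l$. By Theorem 4.1(3), there is no Meek sequence.

Suppose instead that $\Lambda$ is the set of true literals of a satisfying assignment. List first the $y_\ell$ with $\ell\in\Lambda$, then the $x_\ell$ with $\ell\in\Lambda$, then $s_k,\dots,s_1,o_l,\dots,o_1$, then the remaining $y_\ell$, and finally the remaining $x_\ell$. Every initial segment is a solution, so a Meek sequence exists. □

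We now extend $R_\varphi$ to a system $R^+_\varphi$. It has one more plain switch $d$, and the following additional rules:

- $s_{i+1}\Rightarrow s_i$ for $i<k$, and $o_{j+1}\Rightarrow o_j$ for $j<l$;
- $y_i\Rightarrow s_i$ and $y_{\neg i}\Rightarrow s_i$ for each variable $i$;
- $o_j\Rightarrow x_i$ and $o_j\Rightarrow x_{\neg i}$ whenever variable $i$ occurs in clause $j$;
- $d\Rightarrow s_1$ and $o_1\Rightarrow d$.

**Lemma 5.1.** *If $\varphi$ is unsatisfiable, the only solutions of $R^+_\varphi$ are $\emptyset$ and $E$. If $\varphi$ is satisfiable, there are solutions $\emptyset\subsetneq X\subsetneq X\cup\{d\}\subsetneq E$.*

**Proof.** Every nonempty solution contains $s_1$. If $\varphi$ is unsatisfiable, such a solution contains some $o_j$, as in the preceding proof. It then contains every $o_j$, and hence every switch.

If $\Lambda$ satisfies $\varphi$, take $X=\{s_1,\dots,s_k\}\cup\{x_\ell,y_\ell:\ell\in\Lambda\}$. □

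**Theorem 5.2.** *Given MAGs $G\le H$, it is coNP-complete to decide whether $\mathrm{acc}_H(G)=1$, that is, whether the model of $H$ covers that of $G$. This holds even when the maximum degree is bounded by a suitable constant.*

**Proof.** A negative answer is certified either by the equivalence of $G$ and $H$ or by a MAG strictly between them. For hardness, apply Theorem 4.1 to $R^+_\varphi$ and use Lemma 5.1. Each group still occurs in boundedly many rules. □

### 5.2. One mind change or quadratically many

We amplify the gap by copying vertices. Let $\rho:\widehat V\to V$ be a surjection. For a graph $K$ on $V$, define a graph $\widehat K$ on $\widehat V$ as follows. Vertices in different fibers of $\rho$ are joined as their images are in $K$. Distinct vertices in the same fiber are joined by a bidirected edge.

**Lemma 5.2.** *Let $K,K'$ be MAGs on $V$.*

1. *If $C$ separates $x,y$ in $K$, then $\rho^{-1}(C)$ separates every vertex of $\rho^{-1}(x)$ from every vertex of $\rho^{-1}(y)$ in $\widehat K$.*
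2. *$\widehat K$ is a MAG, and $K\le K'$ implies $\widehat K\le\widehat{K'}$.*

**Proof.** Directed paths of $\widehat K$ project to directed walks of $K$, so $\widehat K$ is ancestral.

For Clause 1, suppose that a connecting walk as in (F1) joins the two fibers. Contract each maximal segment of the walk that lies within one fiber. Consider an inner segment with at least two vertices; its edges are bidirected. If its fiber lies over $C$, all its vertices are colliders, so it contracts to a collider. Otherwise its first vertex is a noncollider, so the preceding edge has a tail there, and the segment contracts to a noncollider. The result is a walk that connects $x,y$ given $C$ in $K$, a contradiction.

Clause 1 shows that $\widehat K$ is maximal. Now let $K\le K'$, and let $x',y'$ be nonadjacent in $\widehat{K'}$, with images $x,y$. By Clause 1, the set $\rho^{-1}(S_{K'}(x,y))$ separates the two fibers in $\widehat K$. The set $S_{\widehat{K'}}(x',y')$ consists of this set and possibly further vertices of the two fibers. By weak union, which is one of the graphoid axioms, it separates $x',y'$ in $\widehat K$. Apply (F3). □

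**Theorem 5.3.** *Given MAGs $G\le H$ on $n$ vertices, it is NP-hard to distinguish the case $\mathrm{acc}_H(G)=1$ from the case $\mathrm{acc}_H(G)\ge n^2/5$.*

**Proof.** Let $G,H$ be the graphs of $R^+_\varphi$, with $n_0$ vertices, and put $m=5n_0$. Let the fibers of $p(d)$ and $f(d)$ have size $m$, and let all other fibers be singletons. Then $\widehat G\le\widehat H$ are MAGs on $n\le11n_0$ vertices, and $m^2\ge n^2/5$.

Suppose $\varphi$ is satisfiable, and take $X$ from Lemma 5.1. By (4) and Lemma 4.1, the graph $L=K(X,X\cup\{d\})$ is a MAG, and $G\le K_X\le L\le H$. By Lemma 5.2, the same relations hold after copying. The graph $\widehat L$ arises from $\widehat{K_X}$ by adding $m^2$ bidirected edges. So Lemma 3.2 gives a chain of length $m^2$ in $[\widehat G,\widehat H]$.

Suppose $\varphi$ is unsatisfiable, and let $\widehat G\le K\le\widehat H$. Choose one vertex from each fiber, and identify the chosen set with $V$. Conditions (a) and (d) of Lemma 4.2 follow from $\widehat G\le K$. Conditions (b) and (c) follow from $K\le\widehat H$ and Lemma 5.2(1).

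So the switches present in $K$ on the chosen vertices form a solution. By Lemma 5.1, it is $\emptyset$ or $E$. The presence of the edge $s_1$ decides which, and this does not depend on the choice. Hence $K$ has the adjacencies of $\widehat G$ or those of $\widehat H$. By Lemma 3.1 it is equivalent to one of them, so $\mathrm{acc}_{\widehat H}(\widehat G)=1$. □

Since $\mathrm{acc}_H(G)\le\binom n2$, this gap is optimal up to a constant factor.

## 6. Strongly mind change optimal learners and simplicity

For DAGs, and for MAGs without background knowledge, mind change efficiency supports Occam's razor in its usual form: prefer fewer edges. We now show that this fails for MAGs with background knowledge.

For a nonempty set $U$ of plain switches, let $\delta(U)$ be the triple $(p(U),f(U),g(U))$. The modules of $U$ form a closed set, and no edge joins two of them. By (F1),
$$\delta(U)\in D(K_X)\iff U\cap X\ne\emptyset.\tag{5}$$

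**Theorem 6.1.** *For every $r\ge2$ there are a MAG $H$ and a data sequence $\sigma$ such that one mind change after $\sigma$ suffices to identify $\mathcal L_H$, while $\Psi_{\mathrm{EDGE}}$ makes $r$ mind changes after $\sigma$ on some text.*

**Proof.** Let $E$ be the disjoint union of blocks $B_1,\dots,B_r$ of plain switches, with $|B_j|=j$. Take the rules $e\Rightarrow e'$ for distinct $e,e'$ in one block. Take also the rules $e\wedge e'\Rightarrow e''$ for $e,e'$ in different blocks and every third switch $e''$. The solutions are $\emptyset,B_1,\dots,B_r,E$. Let $H=K_E$, and put $\delta_j=\delta(B_j\cup\dots\cup B_r)$.

Let $\sigma$ list $D(K_\emptyset)$ and then $\delta_1$. By Theorem 4.1 and (5), the consistent models are those of $K_{B_1},\dots,K_{B_r}$ and $H$. Their maximal accumulation order is 1.

Continue with $\delta_2,\dots,\delta_r$, and then with all of $D(H)$. After $\delta_j$, the unique consistent model with the fewest edges is that of $K_{B_j}$. So $\Psi_{\mathrm{EDGE}}$ conjectures $K_{B_1},\dots,K_{B_r},H$ in turn. □

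Unless P = NP, no polynomial-time comparison of graphs can take the place of the edge count.

**Theorem 6.2.** *The following promise problem is NP-hard. The input consists of MAGs $G_1,G_2\le H$. It is promised that, for some $\sigma$, they represent the two minimal members of $\mathcal L_H|\sigma$ and one of them uniquely tops $\sigma$. The task is to decide which one.*

**Proof.** Let $h$ be the length of a longest chain of solutions of $R^+_\varphi$, and let $E$ be its set of switches. Add plain switches $\alpha_1,\alpha_2,\alpha_3,\beta$ and the following rules:

- $\alpha_3\Rightarrow\alpha_2$ and $\alpha_2\Rightarrow\alpha_1$;
- $e\Rightarrow\beta$ for every $e\in E$;
- $\alpha_1\wedge\beta\Rightarrow e$ for every $e\in E\cup\{\alpha_3\}$.

The nonempty solutions of the new system are the sets $\{\alpha_1,\dots,\alpha_i\}$ for $1\le i\le3$, the sets $\{\beta\}\cup X$ for solutions $X$ of $R^+_\varphi$, and the set of all switches.

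Let $H$ be the graph of the set of all switches, and put $G_1=K_{\{\alpha_1\}}$ and $G_2=K_{\{\beta\}}$. Let $\sigma$ list $D(K_\emptyset)$ and $\delta(\{\alpha_1,\beta\})$. By Theorem 4.1 and (5), the members of $\mathcal L_H|\sigma$ correspond to the nonempty solutions. The minimal ones are given by $G_1$ and $G_2$.

We have $\mathrm{acc}_H(G_1)=3$ and $\mathrm{acc}_H(G_2)=h+1$. By Lemma 5.1, $h=1$ if $\varphi$ is unsatisfiable, and $h\ge3$ otherwise. So $G_1$ uniquely tops $\sigma$ in the first case, and $G_2$ does in the second. □

## 7. Summary and future work

The mind change complexity of causal discovery is governed by the inclusion order of causal models. For DAGs, every interval of this order is graded by the number of edges. For MAGs, the intervals are arbitrary finite bounded orders, and they can encode satisfiability problems. Relative to a background MAG, accumulation order is consequently hard to approximate, and the graph with the fewest edges need not be the one that an SMC-optimal learner selects.

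These results have definite limits. The hardness of accumulation order depends on the background graph, as Proposition 3.1 shows. Theorem 5.1 concerns moves that respect inclusion, so it does not rule out consistent searches that also move between incomparable models. In our construction both endpoints of the interval contain bidirected edges, and we have not determined which intervals occur above a DAG. It would also be useful to identify natural classes of background graphs, beyond the complete ones, for which accumulation order can be computed efficiently.
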